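# Comparing Stability Analyses: A Complete Graphical Criterion for Worst-Case Risk Under Conditional Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stability analysis reports a model's worst-case risk when chosen *mutable* variables may shift while the distribution of chosen *immutable* variables stays fixed. With $n$ variables there are $3^n$ such analyses, and a reviewer can run only a few. Given a directed acyclic graph for the data, we determine exactly when one analysis bounds another for every compatible distribution and loss. Apart from a vacuous case, this happens if and only if two applications of a single d-separation rule connect them. The condition does not depend on the subpopulation size and can be checked in polynomial time. One application is not enough, and the intermediate analysis may have to involve unobserved variables. We also show that these pairwise bounds are the only constraints valid at all subpopulation sizes: every table of $3^n$ risks that respects them is a limit of attainable tables. In particular, a collection of analyses bounds a new one only if one of its members already does.

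## 1 Introduction

An evaluation of a machine learning model should tell a user which changes in environment the model can tolerate. Subbaswamy et al. (2021) proposed a flexible way to specify such changes. The user names mutable variables $W$ and immutable variables $Z$. The evaluation then finds the subpopulation of proportion $1-\alpha$ with the highest expected loss, among those that are selected using only $W$ and $Z$ and that preserve the distribution of $Z$. We call the choice $(W\mid Z)$ an *audit*.

This flexibility raises a question. A developer reports one audit, and a regulator is concerned about another. Does the reported number bound the unreported one?

To illustrate, consider a diagnostic model audited for changes in test ordering, with demographics and disease status held fixed. One might expect that also fixing vital signs gives a milder audit, since it adds a constraint. In the graph posited by Subbaswamy et al., it can only raise the worst-case risk. The reason is that an immutable variable has two roles: it constrains the choice of subpopulation, and it informs that choice. Criteria for the value of information address only the second role.

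In this paper, we characterize all comparisons between audits that follow from a graph. The two audits may have unrelated mutable sets and different immutable sets, and the graph may contain unobserved variables.

**Contributions:** First, we give a rule for comparing audits and a polynomial-time algorithm for applying it (Section 2). Second, we prove that the rule is sound and complete at every $\alpha$, and we determine the closure of the set of attainable risk tables (Section 3.1). Finally, we draw consequences for the design of audits (Section 3.2).

## 2 Methods

Let $\mathcal G$ be a directed acyclic graph (DAG) with $n$ vertices, and write $X_U$ for the variables at a vertex set $U$. A distribution $P$ is *compatible* if it factorizes according to $\mathcal G$. State spaces are finite but of arbitrary size. We fix a set $S$, consisting of the label and the model's inputs, and call any real function $\ell(X_S)$ a *loss*.

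### 2.1 Defining Audits

An *audit* $a=(W\mid Z)$ is a pair of disjoint vertex sets. We write $A=W\cup Z$, and likewise $A'=W'\cup Z'$ for $a'=(W'\mid Z')$. An *$a$-shift* of $P$ is a distribution $Q=hP$, where $h\ge0$ is a function of $X_A$ with $\mathbb E_P[h\mid X_Z]=1$. The **worst-case risk** is
$$
R_\alpha(a)=\max\{\mathbb E_Q[\ell]:\ Q=hP\text{ is an }a\text{-shift},\ h\le 1/(1-\alpha)\}.
$$
This is Equation 1 of Subbaswamy et al. (2021), with the selection function rescaled to a likelihood ratio. We write $R_1(a)$ for the maximum over all $a$-shifts. Since state spaces are finite, $R_\alpha=R_1$ for $\alpha$ close enough to $1$.

We write $\mathrm{an}(U)$ for the ancestors of $U$, including $U$, and $\mathrm{fa}(m)$ for a vertex $m$ together with its parents. The moral graph $\mathcal H(U)$ has vertex set $\mathrm{an}(U)$. Two vertices are adjacent in it if both lie in $\mathrm{fa}(m)$ for some $m\in\mathrm{an}(U)$. Paths include their endpoints and may consist of one vertex.

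We write $U\perp U'\mid B$ if every path from $U$ to $U'$ in $\mathcal H(U\cup U'\cup B)$ meets $B$. This is d-separation, and it implies conditional independence under every compatible distribution (Lauritzen et al., 1990). It holds for two sets exactly when it holds for each pair of their vertices.

### 2.2 A Rule for Comparing Audits

We write $a\to a'$ if
$$
W\perp Z'\mid Z\qquad\text{and}\qquad S\perp A\mid B\ \text{ for some }B\text{ with }Z'\subseteq B\subseteq A'.
$$
The first condition says that $a$-shifts already preserve the distribution of $X_{Z'}$. The second says that $B$ carries everything in $A$ that matters to the loss.

An audit is *vacuous* if $W\perp S\mid Z$. We write $a\preceq a'$ if $a$ is vacuous, or if $a\to a_1\to a'$ for some audit $a_1$. Since $a\to a$, a single step also gives $a\preceq a'$.

**Remark 1 (Two steps are needed).** Let $w,b,c$ be observed, and let each pair have its own unobserved common parent. Call the parent of $w$ and $b$ by the name $u$, and take $S=\{b\}$. Then
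$$
(w\mid\emptyset)\to(u\mid\emptyset)\to(b\mid c).
$$
No chain of steps through observed variables gives this comparison. Those variables satisfy only trivial separations, so such a chain would remain valid when $X_w=X_b=X_c$, where the inequality fails. The comparison is an analogue of an entropy inequality of Fritz (2012) for the same graph.

### 2.3 Deciding the Order

The following algorithm avoids searching over intermediate audits.

> **Algorithm 1: Audit Comparator**
>
> **Input:** $\mathcal G$, $S$, and audits $a$, $a'$.
>
> 1. Let $D$ be the set of vertices $u$ for which $W\perp u\mid Z$ fails. If $S\cap D=\emptyset$, **accept**.
> 2. Let $A^+=A\cup(A'\cap\mathrm{an}(A))$ and $T=S$.
> 3. Compute:
>    - $M$: the vertices joined to $T$ by a path of $\mathcal H(T\cup Z')$ lying in $D$.
>    - $C$: the vertices joined to $T$ by a path of $\mathcal H(T\cup Z')$ avoiding $A'$.
>    - $K_0$: the vertices of $C$ that lie in $T\cup M$ or are adjacent to $M$ in $\mathcal H(T\cup Z')$.
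>    - $K$: the set $K_0$ and the vertices joined to it by a path of $\mathcal H(T)$ avoiding $A'$.
>    - $F$: the vertices of $A^+$ reached from $K$ by a directed path with no other vertex in $A^+$.
> 4. If $M\cap Z'\ne\emptyset$ or $F\not\subseteq A'$, **reject**.
> 5. If $F\subseteq T$, **accept**. Otherwise add one vertex of $F\setminus T$ to $T$ and return to step 3.

Informally, $T$ collects the variables whose shifted distribution $a'$ is forced to reproduce. The variables in $M$ must move with $T$, so $a'$ cannot hold them fixed. The variables in $F$ must be available to $a'$ when it selects a subpopulation.

There are at most $n+1$ rounds. Each takes linear time if the sets $\mathrm{fa}(m)$ are searched as hyperedges.

## 3 Results

We first state the two main theorems and then apply them. All proofs are in the Appendix.

### 3.1 Theoretical Results

**Theorem 1.** *For any DAG $\mathcal G$, set $S$ and audits $a,a'$, the following are equivalent.*

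- *(a) $a\preceq a'$.*
- *(b) Algorithm 1 accepts.*
- *(c) For every $\alpha\in(0,1]$, we have $R_\alpha(a)\le R_\alpha(a')$ for all compatible $P$ and all losses.*
- *(d) For some $\alpha\in(0,1)$, we have $R_\alpha(a)\le R_\alpha(a')$ for all strictly positive compatible $P$ and all 0–1 losses.*

In particular, $\preceq$ is transitive, so chains of more than two steps prove nothing further.

Theorem 1 concerns pairs of audits. One might expect further constraints involving three or more, such as subadditivity. The next result rules out any that hold for all $\alpha$. Call the vector $(R_\alpha(a))_a$, indexed by all $3^n$ audits, a *risk table*.

**Theorem 2.** *As $P$ ranges over compatible distributions, $\ell$ over $[0,1]$-valued losses and $\alpha$ over $(0,1)$, the closure of the set of risk tables is*
$$
\{r\in[0,1]^{3^n}:\ r(a)\le r(a')\text{ whenever }a\preceq a'\}.
$$

This set is the order polytope of $\preceq$ (Stanley, 1986). By contrast, the closure of the set of entropy vectors is not polyhedral even for four variables (Matúš, 2007).

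**Corollary 3.** *Suppose $a\not\preceq a_j$ for $j=1,\dots,k$, and let $\epsilon>0$. There are a compatible $P$ and a 0–1 loss such that $R_\alpha(a_j)\le\epsilon$ for all $j$ and $\alpha$, while $R_\alpha(a)\ge1-\epsilon$ for $\alpha$ close to $1$.*

The criterion simplifies in two common situations.

**Corollary 4.**

1. *If $W\neq\emptyset$ and $A\subseteq S$, then $a\preceq a'$ if and only if $A\subseteq A'$ and $W\perp Z'\mid Z$.*
2. *If $U$ is disjoint from $W\cup Z$ and $(W\mid Z\cup U)$ is not vacuous, then $(W\mid Z\cup U)\preceq(W\mid Z)$ if and only if $S\perp U\mid W\cup Z$.*

**Remark 2 (Other uncertainty sets).** The implication from (a) to (c) also holds for general state spaces and integrable losses. It remains true when the bound on $h$ is replaced by a conditional $f$-divergence constraint $\mathbb E[f(h)\mid X_Z]\le\rho$. For the KL and $\chi^2$ divergences, a large enough ball contains every shift of a finite distribution. Lemma 8 then shows that validity at all radii is again equivalent to (a).

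**Remark 3 (Scope).** Completeness is over all finite state spaces and all losses on $S$. More inequalities may hold for a particular model or for fixed state spaces. Theorem 2 lets $\alpha$ approach $1$. At a fixed $\alpha$ there are further constraints, such as $R_\alpha(a)\le\mathbb E_P[\ell]/(1-\alpha)$.

### 3.2 Use Cases

**Finding which audits cover a shift:** In the sepsis graph of Subbaswamy et al. (2021), demographics affect sepsis. Both affect vitals, test orders and lab results, and test orders affect lab results. Let the loss depend on all five. By Corollary 4, the audit (orders $\mid$ sepsis, demographics) is bounded by exactly those audits that involve all three of its variables and hold neither orders nor lab results fixed.

Covariate shift in all the features is not one of these, because it omits the label. By Corollary 3, risk can be near $0$ under every covariate shift and near $1$ under a shift in test ordering.

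**Choosing immutable variables:** Let $W$ be one vertex, let $Z$ contain its parents, and let $Z\cup U$ contain none of its descendants. Subbaswamy et al. observe that adding such variables $U$ preserves the causal reading of the audit. It does not generally preserve the reported risk. We have $(W\mid Z)\to(W\mid Z\cup U)$, so the risk can only rise. Corollary 4 says exactly when it cannot rise strictly.

**Fixing a variable that is independent of the loss:** Consider $u\to w\leftarrow t$ with $S=\{u\}$. Let $X_u$ and $X_t$ be fair bits. Let $X_w$ equal $X_u$ when $X_t=1$ and be missing otherwise. For $\ell=X_u$ and $\alpha=3/4$,
$$
R_\alpha(w\mid\emptyset)=1,\qquad R_\alpha(w\mid t)=3/4.
$$
Yet $I(X_u;X_w)\le I(X_u;X_w\mid X_t)$ always holds on this graph. Mutual information therefore does not order audits correctly.

**Fixing a proxy:** Consider $w\leftarrow z\to c\leftarrow e$ with $S=\{w,e\}$, so that $c$ is a noisy proxy for $z$. Fixing $c$ seems a weaker constraint than fixing $z$, but it can hide all instability. Let $X_z,X_e,\xi$ be independent signs with means $0,\frac12,\frac12$. Put $X_w=X_z\xi$, $X_c=X_zX_e$ and $\ell=X_w(5X_e-2)$. Then
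$$
\mathbb E[\ell\mid X_w,X_z]=X_w/2,\qquad \mathbb E[\ell\mid X_w,X_c]=2X_c .
$$
So $R_\alpha(w\mid c)=\mathbb E[\ell]=0$ for every $\alpha$, whereas $R_\alpha(w\mid z)=1/2$ for $\alpha\ge3/4$.

## 4 Related Work

**Evaluating robustness:** Duchi et al. (2023) and Li et al. (2021) study worst-case subpopulations under marginal shifts. Subbaswamy et al. (2021) introduced immutable variables, and Thams et al. (2022) consider parametric shifts of mechanisms. Each takes the specification of the shift as given. Graphs have been used to compare *predictors* under a fixed family of shifts (Liu et al., 2023). We compare the families of shifts themselves.

**Value of information:** When $Z=Z'=\emptyset$, our rule is the garbling argument of Blackwell (1953). Poh and Horvitz (1996) used d-separation in this way to obtain sufficient conditions for ordering observations. Complete criteria are known for whether an observation can be dropped from a single decision (Lee and Bareinboim, 2020; Everitt et al., 2021) or from a soluble influence diagram (van Merwijk et al., 2022). Carey et al. (2024) give partial results beyond that case. These results do not cover decisions that must be independent of specified variables, or comparisons between two different such constraints.

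We borrow two devices from this literature. Passing secrets through colliders by modular addition appears in the single-decision proofs. Forcing a variable to be reported, by revealing only the table entry that it indexes, appears in van Merwijk et al. (2022).

**Ordering dependence in graphs:** Chaudhuri (2015) gives sufficient conditions for ordering Gaussian partial correlations, with a completeness result for trees. Drton et al. (2024) study when one small partial correlation forces another to be small. Our setting is nonparametric and allows any DAG, and Section 3.2 shows that the resulting order differs from the information-theoretic one.

## 5 Conclusion

Given a graph for the data, a reviewer can decide in polynomial time whether a reported stability analysis bounds another. When it does, there is a certificate of at most two steps, valid at every subpopulation size. When none of the reported analyses does, the graph gives no bound that is uniform in $\alpha$: their risks can all be near zero while the unreported risk is near one. Describing the attainable risk tables at a fixed $\alpha$ remains open.

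## Appendix A: Proof of Theorem 1

We prove (a)⇒(c) and (b)⇒(a), and then show that (d) fails whenever the algorithm rejects. The implication (c)⇒(d) is immediate.

Let $D_0=D\cap\mathrm{an}(A)$. Note that $W\subseteq D_0$ and $Z\cap D=\emptyset$. We use two facts.

**(D1)** $D_0$ consists of the vertices joined to $W$ by a path of $\mathcal H(A)$ avoiding $Z$. Hence, if $m\in\mathrm{an}(A)$ and $\mathrm{fa}(m)$ meets $D$, then $\mathrm{fa}(m)\subseteq D_0\cup Z$.

**(D2)** A vertex outside $\mathrm{an}(A)$ lies in $D$ if and only if it has a parent in $D$. Hence, if $m\notin\mathrm{an}(A)$ and $\mathrm{fa}(m)$ meets $D$, then $m$ and all its descendants lie in $D\setminus D_0$.

Fact (D1) and the "if" part of (D2) follow from the moral graph definition. For the "only if" part, take a d-connecting path from $u\notin\mathrm{an}(A)$ to $W$ given $Z$. If its first edge pointed away from $u$, following the arrows would lead to $W$ or to a collider in $\mathrm{an}(Z)$. Either would put $u$ in $\mathrm{an}(A)$. So the path begins with a parent of $u$, and its remainder shows that this parent lies in $D$.

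### A.1 Proof that (a) implies (c)

If $a$ is vacuous, every $a$-shift has expected loss $\mathbb E_P[\ell]$, which is at most $R_\alpha(a')$.

It remains to treat one step $a\to a'$. Given an $a$-shift $hP$, put $h'=\mathbb E[h\mid X_B]$. This is a function of $X_{A'}$ with the same bounds as $h$. Since $Z'\subseteq B$ and $W\perp Z'\mid Z$,
$$
\mathbb E[h'\mid X_{Z'}]=\mathbb E[h\mid X_{Z'}]=\mathbb E\big[\mathbb E[h\mid X_Z]\,\big|\,X_{Z'}\big]=1 .
$$
Since $S\perp A\mid B$, we have $\mathbb E[h'\ell]=\mathbb E[h\ell]$.

Jensen's inequality and the same computation give $\mathbb E[f(h')\mid X_{Z'}]\le\mathbb E[\mathbb E[f(h)\mid X_Z]\mid X_{Z'}]$ for convex $f$, as used in Remark 2. ∎

### A.2 Proof that (b) implies (a)

Acceptance in step 1 means that $a$ is vacuous. Otherwise consider the last round, in which $M\cap Z'=\emptyset$ and $F\subseteq T\cap A'$. Put
$$
\Omega=K\cup(M\setminus D_0).
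$$
Let $\partial$ be the set of vertices outside $\Omega$ that lie in $T$ or are adjacent to $\Omega$ in $\mathcal H(T)$.

**Claim 1.** *$\Omega\cap A=\emptyset$, and every edge of $\mathcal H(T\cup A)$ at a vertex of $\Omega$ is an edge of $\mathcal H(T)$.*

A vertex of $K\cap A^+$ would lie in $F\setminus A'$, so there is none. Also $M\setminus D_0$ avoids $\mathrm{an}(A)$. This proves the first assertion.

Now let $u\in\Omega\cap\mathrm{fa}(m)$ with $m\in\mathrm{an}(A)$. Then $u\in K$. Follow a directed path from $u$ through $m$ to $A$. Its first vertex in $A^+$ is not $u$, and it lies in $F\subseteq T$. Hence $m\in\mathrm{an}(T)$.

**Claim 2.** *$\partial\cap C=\emptyset$ and $\partial\cap D\subseteq M\cap D_0$.*

A vertex of $\partial\cap C$ would lie in $K$, by the definitions of $K_0$ and $K$. This proves the first assertion.

Call a vertex *good* if it lies in $M$ or outside $D$. The vertices of $T$, $M$ and $K_0$ are good. We check that every $\mathcal H(T)$-neighbor $u'$ of a good vertex $u\notin Z$ is good. This is clear if $u\in M$ or $u'\notin D$. Otherwise $u\notin D\cup Z$ and $u'\in D$, and both lie in $\mathrm{fa}(m)$ for some $m\in\mathrm{an}(T)$. By (D1), $m\notin\mathrm{an}(A)$. By (D2), a directed path from $u'$ through $m$ to $T$ lies in $D$, so $u'\in M$.

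Since $\Omega$ avoids $Z$, induction along paths shows that all vertices of $K$ and $\partial$ are good. As $\partial$ avoids $M\setminus D_0$, the claim follows.

**The intermediate audit.** Define $a_1=(W_1\mid Z_1)$ by
$$
W_1=\partial\cap D,\qquad Z_1=(\partial\setminus D)\cup\{z\in Z: z\text{ is adjacent to }M\text{ in }\mathcal H(T\cup Z')\}.
$$
Then $A_1=W_1\cup Z_1$ is contained in both $\mathrm{an}(T\cup A)$ and $\mathrm{an}(T\cup Z')$. Moreover $A_1\cap C=\emptyset$. This follows from Claim 2, because a vertex of $Z\cap C$ adjacent to $M$ would lie in $K\cap A$.

*First step.* We have $W\perp Z_1\mid Z$ because $Z_1$ avoids $D$. By Claim 1, a path from $T$ to $A$ in $\mathcal H(T\cup A)$ has a first vertex outside $\Omega$, and this vertex lies in $\partial$. Hence $T\perp A\mid A_1$. Since $S\subseteq T$, we get $a\to a_1$.

*Second step.* Let $B=A'\cap\mathrm{an}(T\cup Z')$, which contains $Z'$. A path of $\mathcal H(T\cup Z')$ that starts in $T$ and avoids $B$ stays in $C$. Hence $T\perp A_1\mid B$.

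It remains to show $W_1\perp Z'\mid Z_1$. Let $m\in\mathrm{an}(A_1\cup Z')$ be such that $\mathrm{fa}(m)$ meets $M\cap D_0$. Suppose $m\notin\mathrm{an}(A)$. By (D2), $m$ and its descendants lie in $D\setminus D_0$, which avoids $A_1$. A directed path from $m$ inside $D$ must then end in $Z'$, contradicting $M\cap Z'=\emptyset$.

So $m\in\mathrm{an}(A)$, and (D1) gives $\mathrm{fa}(m)\subseteq(M\cap D_0)\cup Z_1$. A path of $\mathcal H(A_1\cup Z')$ that starts in $W_1$ and avoids $Z_1$ therefore stays in $M\cap D_0$ and cannot reach $Z'$. Thus $a_1\to a'$. ∎

### A.3 Extending a distribution

Say that $a'$ *imitates* $a$ on $T$ if, for every compatible $P$ and every $a$-shift $Q$, some $a'$-shift has the same $X_T$-marginal as $Q$. We will show that imitation on $S$ forces the algorithm to accept.

An *extension* $P^+$ of $P$ gives each vertex extra coordinates. These are computed from the vertex's original value, its parents' original and extra coordinates, and fresh independent noise. An extension is again compatible. We continue to write $X$ for the original variables.

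A vertex *stores* a quantity by making it an extra coordinate. It *announces* the quantity if all its descendants also store a copy. The *view* of a set $U$ consists of all coordinates at $U$. It includes every announcement made in $\mathrm{an}(U)$.

**Lemma 5.** *Suppose the view of $A'$ is a function of $X_{A'}$ and the fresh noise. Then the $X$-marginal of any $a'$-shift of $P^+$ is an $a'$-shift of $P$.*

*Proof.* If the shift has density $h'$, its marginal has density $\mathbb E[h'\mid X]$. This is a function of $X_{A'}$ whose conditional mean given $X_{Z'}$ is $1$. ∎

A *pad system* over $\mathbb Z_q$ is the following extension. Each $u\in D_0$ stores an independent uniform $r_u\in\mathbb Z_q$. Each $m\in\mathrm{an}(A)$ announces $r_u-r_{u'}$ for all $u,u'\in\mathrm{fa}(m)\cap D_0$.

By (D1), the view of $A$ determines all the pads. The view of $Z$ contains only their differences. Any single pad is independent of the differences, since adding a constant to all pads preserves their joint law.

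Define the audit $a^+=(W^+\mid Z^+)$ by $W^+=A^+\cap D$ and $Z^+=A^+\setminus D$.

**Lemma 6.** *If $a'$ imitates $a$ on $S$, then it imitates $a^+$ on $S$.*

*Proof.* Let $hP$ be an $a^+$-shift, and code all states in $\mathbb Z_q$. For each $b\in W^+\setminus W$, add a separate pad system and let $b$ announce $X_b+r_b$. Let each $b\in Z^+\setminus Z$ announce $X_b$.

The view of $A$ now determines $X_{A^+}$. The pad differences and masked values are jointly independent of $X$, and the view of $Z$ is a function of these and $X_{Z^+}$. Hence $hP^+$ is an $a$-shift. Imitate it on $S$ and apply Lemma 5, which is possible because $A^+\setminus A\subseteq A'$. ∎

### A.4 One round of the algorithm

**Lemma 7.** *Suppose $T\cap D\ne\emptyset$ and $a'$ imitates $a^+$ on $T$. Compute $M,C,K_0,K,F$ from $T$. Then:*

- *(i) $M\cap Z'=\emptyset$;*
- *(ii) every $b\in F$ lies in $A'$, and $a'$ imitates $a^+$ on $T\cup\{b\}$.*

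The idea for (ii) is to construct a shift that points to a rare entry of a random table. An imitating shift must also point to such an entry. It can find one only in the row revealed at $b$, and the index of that row is $X_b$.

*Proof.* Fix $s\in T\cap D$ and a small $\epsilon>0$. Call an event *likely* if it has probability $1-O(\epsilon)$, with constants depending only on $n$. Distances between laws are in total variation.

**Step 1: approximate shifts suffice.** Let $P^+$ be an extension and let $\tilde Q$ satisfy:

> (∗) The density of $\tilde Q$ with respect to $P^+$ is a function of the view of $A^+$. The laws of the view of $Z^+$ under $\tilde Q$ and $P^+$ are within $O(\epsilon)$.

Draw the view of $Z^+$ from $P^+$. Draw everything else from the conditional law under $\tilde Q$, using that under $P^+$ where the former is undefined. The result is an $a^+$-shift within $O(\epsilon)$ of $\tilde Q$. By imitation, there is an $a'$-shift $Q'$ of $P^+$ satisfying:

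> (∗∗) Under $Q'$, the view of $T$ has its $\tilde Q$-law up to $O(\epsilon)$, and the view of $Z'$ has its $P^+$-law.

**Step 2: pointers, and proof of (i).** Let $\Lambda$ be a finite set with $0\notin\Lambda$. Each $u\in D_0$ stores an independent *pointer* $g_u$, which is $0$ with probability $1-\epsilon$ and otherwise uniform on $\Lambda$. Each $u\in D\setminus D_0$ copies the pointer of a parent in $D$, which exists by (D2). Every vertex $m$ announces whether the pointers in $\mathrm{fa}(m)\cap D$ all agree.

Under $P^+$, it is likely that all pointers are $0$, and hence that every vertex announces agreement. By (D1), for each $\lambda$ the view of $A$ determines whether all pointers equal $\lambda$.

We use only laws $\tilde Q$ under which all pointers are equal and nonzero. By (∗∗), it is then likely under $Q'$ that the pointers in $T\cap D$ are equal and nonzero, and that every vertex of $\mathrm{an}(T\cup Z')$ announces agreement. By the definition of $M$, it is likely under $Q'$ that
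$$
\text{all pointers in }M\text{ have a common value }g\ne0. \tag{1}
$$

For (i), take $P$ trivial and $|\Lambda|=1$, and let $\tilde Q$ make all pointers nonzero. The view of $Z^+$ contains only agreement bits, so (∗) holds. Under $Q'$, a pointer at a vertex of $M\cap Z'$ would be likely nonzero by (1) and likely zero by (∗∗). This is impossible for small $\epsilon$.

**Step 3: tables.** For (ii), fix $b\in F$, a compatible $P$ and an $a^+$-shift $Q$. Make the following choices.

- Take $u_0\in K$ and a directed path from $u_0$ to $b$ on which only $b$ lies in $A^+$. The other vertices of this path are ancestors of $A$, so they avoid $A'$.
- Take $v\in K_0$ that equals $u_0$ or is joined to it by a path of $\mathcal H(T)$ avoiding $A'$.
- If $v\notin T$, take $d\in M$ and $m^*\in\mathrm{an}(T\cup Z')$ with $v,d\in\mathrm{fa}(m^*)$. If $v\in T$, put $d=s$.

Let $\delta=\epsilon^{2n+1}$ and choose $N$ with $(1-\delta)^N\le\epsilon$. Use pointers with $\Lambda=\mathcal X_b\times\{1,\dots,N\}$, where $\mathcal X_b$ is the state space of $b$. Complete the extension $P^+$ as follows.

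- Each $u\notin A'$ stores a *table* of independent bits $t_u[\lambda]$, for $\lambda\in\Lambda\cup\{0\}$. Each bit is $1$ with probability $\epsilon$, except that the bits $t_{u_0}[\lambda]$ with $\lambda\in\Lambda$ are $1$ with probability $1-\delta$.
- Every vertex $m$ announces $t_u\oplus t_{u'}$ for all $u,u'\in\mathrm{fa}(m)\setminus A'$.
- The table $t_{u_0}$ is copied along the chosen directed path, up to but excluding $b$. The vertex $b$ stores the row $t_{u_0}[X_b,\cdot\,]$.
- If $v\notin T$, then $m^*$ announces the *link bit* $t_v[0]\oplus t_v[g_d]$.

Under $\tilde Q$, draw $X$ from $Q$ and independently draw the tables from their $P^+$-law. Set all pointers to $g=(X_b,I)$, where $I$ is the first index with $t_{u_0}[X_b,I]=0$, or $I=1$ if there is none.

The density of $\tilde Q$ depends only on $X_{A^+}$, the row stored at $b$, and whether all pointers equal $g$. It is therefore a function of the view of $A^+$. Since $g$ depends only on $X_b$ and that row, it is likely under $\tilde Q$ that
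$$
t_u[0]=t_u[g]=0\quad\text{for all }u\notin A'. \tag{2}
$$

The view of $Z^+$ is a function of $X_{Z^+}$, the tables, the agreement bits and the link bit. The first two have the same joint law under $\tilde Q$ and $P^+$. Under both laws, it is likely that all vertices announce agreement and that the link bit is $0$. So (∗) holds, and we obtain $Q'$ satisfying (∗∗).

**Step 4: the imitation must point to a rare zero.** Each of the following statements is likely under $Q'$, with $g$ as in (1).

First, $t_u[0]=0$ for $u\in T\setminus A'$, and all table differences announced in $\mathrm{an}(T\cup Z')$ vanish at index $0$. This follows from (∗∗), since all bits $t_u[0]$ are likely zero under both $\tilde Q$ and $P^+$. Therefore $t_u[0]=0$ on $C$, and in particular $t_v[0]=0$.

Second, $t_v[g]=0$. If $v\in T$, this follows from (2), because the view of $T$ contains $t_v$ and $g_s$. Otherwise the link bit is in the view of $T$ or of $Z'$, so it is $0$. Then $t_v[g]=t_v[0]=0$.

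Third, all table differences announced in $\mathrm{an}(T)$ vanish at index $g_s$. This again follows from (2), as the event is determined by the view of $T$.

Following the path of $\mathcal H(T)$ from $v$ to $u_0$, we conclude that
$$
E=\{g_d\ne0,\ t_{u_0}[g_d]=0\}\ \text{ is likely under }Q'. \tag{3}
$$

**Step 5: a rare zero can be found only through $b$.** If $b\notin A'$, let $E'=E$. If $b\in A'$, let $E'$ be the part of $E$ on which the first coordinate of $g_d$ differs from $X_b$.

Regard an outcome as a value of $X$, the pointers and the tables. On $E'$, let $\Phi$ flip the bits $t_u[0]$ and $t_u[g_d]$ for every $u\notin A'$. This map is injective. It preserves $X$, the pointers, the table differences and the link bit. When $b\in A'$, it also preserves the row stored at $b$. Hence it preserves the view of $A'$, and with it the density of $Q'$.

Flipping $t_{u_0}[g_d]$ from $0$ to $1$ multiplies the $P^+$-probability by $(1-\delta)/\delta\ge\epsilon/\delta$. Each of the at most $2n-1$ other flips multiplies it by at least $\epsilon$. The total factor is at least $\epsilon^{2n}/\delta=1/\epsilon$, so
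$$
Q'(E')\le\epsilon\,Q'(\Phi E')\le\epsilon. \tag{4}
$$

For small $\epsilon$, (3) and (4) force $b\in A'$. Together with (1), they also show that the first coordinate of $g_s$ is likely to equal $X_b$ under $Q'$. Under $\tilde Q$ it always does. By (∗∗), the law of $(X_T,X_b)$ under $Q'$ is therefore within $O(\epsilon)$ of its law under $Q$.

The extra coordinates depend on $X$ only through $X_b$, and $b\in A'$. By Lemma 5, the $X$-marginal of $Q'$ is an $a'$-shift of $P$. These shifts form a compact set, so letting $\epsilon\to0$ gives one that matches $Q$ exactly on $T\cup\{b\}$. ∎

By Lemmas 6 and 7 and induction over the rounds, **if $a'$ imitates $a$ on $S$, then the algorithm accepts.**

### A.5 Proof that (d) implies (b)

For a given loss, let $\mu(z')$ be the largest value of $\mathbb E_P[\ell\mid X_{A'}=x]$ over values $x$ of positive probability that agree with $z'$ on $Z'$. Then $R_1(a')=\mathbb E_P[\mu(X_{Z'})]$.

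**Lemma 8.** *If the algorithm rejects, then for every $\epsilon>0$ there are a compatible $P$ and a 0–1 loss with $R_1(a)\ge1-\epsilon$ and $R_1(a')\le\epsilon$.*

*Proof.* Some $a$-shift $Q$ of some compatible $P$ cannot be matched on $S$ by an $a'$-shift. The $X_S$-marginals of $a'$-shifts form a compact convex set. A separating hyperplane therefore gives a loss $\ell$ with values in $[0,1]$ and a number $\theta$ such that $R_1(a')<\theta<\mathbb E_Q[\ell]$.

Take $k$ independent copies $X^1,\dots,X^k$. Let the new loss be the indicator that $k^{-1}\sum_i\ell(X^i_S)>\theta$. Under the $a$-shift $Q^{\otimes k}$, its mean tends to $1$.

Under any $a'$-shift of $P^{\otimes k}$, the variables $X^i_{Z'}$ are i.i.d. from $P$. Given all the $X^i_{A'}$, the losses $\ell(X^i_S)$ are independent, with means at most $\mu(X^i_{Z'})$. Two applications of Chebyshev's inequality show that the new loss has mean $O(1/k)$, uniformly over these shifts. ∎

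Suppose the algorithm rejects. Fix $\alpha\in(0,1)$ and put $\beta=1-\alpha$. Take $P$ and $\ell$ from Lemma 8 with $R_1(a)>R_1(a')$, and let $hP$ attain $R_1(a)$. Choose a rational $p\in(0,\beta)$ with $(\beta-p)\max h\le1-p$.

Add a pad system over $\mathbb Z_q$, where $pq$ is an integer. Since $S\cap D\neq\emptyset$, (D2) lets us copy one pad $r$ to a vertex of $S$ along a directed path in $D$. The bit $J=\mathbf 1\{r<pq\}$ has mean $p$. It is determined by the view of $S$ and by the view of $A$. It is independent of the pair formed by $X$ and the view of $Z$.

Use the 0–1 loss $\ell^+=\max(\ell,J)$, and write $R^+_\alpha$ for the resulting worst-case risks. The density
$$
h^+=\frac1\beta\Big(J+(1-J)\frac{\beta-p}{1-p}\,h\Big)
$$
defines an $a$-shift and is at most $1/\beta$. Hence
$$
\beta R^+_\alpha(a)\ge p+(\beta-p)R_1(a).
$$

Given $X_{A'}$ and the pads, the conditional mean of $\ell^+$ is at most $\mu+J(1-\mu)$, where $\mu=\mu(X_{Z'})$. So every $a'$-shift with density $h'\le1/\beta$ satisfies
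$$
\beta\,\mathbb E[h'\ell^+]\le\beta\,\mathbb E[\mu]+\mathbb E[J(1-\mu)]=p+(\beta-p)R_1(a').
$$
Thus $R^+_\alpha(a)>R^+_\alpha(a')$.

It remains to obtain strict positivity. For $[0,1]$-valued losses, the dual formula of Subbaswamy et al. (2021, Equation 3) reads
$$
R_\alpha(a)=\min_{0\le\eta\le1}\sum_{x_A}\Big\{P(x_A)\eta(x_Z)+\frac1\beta\Big(\mathbb E_P[\ell\,\mathbf 1\{X_A=x_A\}]-P(x_A)\eta(x_Z)\Big)_+\Big\}.
$$
This is continuous in $P$. Mixing each conditional distribution of $P^+$ with a small amount of the uniform distribution therefore preserves the strict inequality. Since $\alpha$ was arbitrary, (d) fails. ∎

## Appendix B: Proof of Theorem 2 and the Corollaries

**Proof of Theorem 2.** By Theorem 1, every risk table lies in the stated closed set. Conversely, let $r$ lie in that set, and fix $\epsilon>0$.

For each pair $a\not\preceq a'$, Lemma 8 gives a distribution $P_{a,a'}$ and a 0–1 loss $\ell_{a,a'}$. Let $P$ be the independent product of these distributions, and put
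$$
\ell=\max_a\ r(a)\prod_{a':\,a\not\preceq a'}\ell_{a,a'} .
$$

Fix an audit $c$. A product of $c$-shifts of the factors is a $c$-shift of $P$. Shifting each factor $P_{c,a'}$ optimally gives $R_1(c)\ge r(c)-3^n\epsilon$.

In the other direction, $r(a)\le r(c)$ whenever $a\preceq c$, so
$$
\ell\le r(c)+\sum_{a:\,a\not\preceq c}\ell_{a,c}.
$$
By Lemma 5, a $c$-shift of $P$ restricts to a $c$-shift of each factor. Hence $R_1(c)\le r(c)+3^n\epsilon$. Finally, $R_\alpha=R_1$ for all audits once $\alpha$ is close enough to $1$. ∎

**Proof of Corollary 3.** Apply Lemma 8 to each pair $(a,a_j)$ with $\epsilon/k$ in place of $\epsilon$. Take the product of the distributions and the product of the losses, and argue as above. ∎

**Proof of Corollary 4.** In both parts, the stated condition gives a single step of the rule. It remains to prove necessity.

For part 1, the audit is not vacuous, so consider the first round of the algorithm. Since $A\setminus A'\subseteq S\setminus A'\subseteq K$, we have $A\setminus A'\subseteq F$. Acceptance thus forces $A\subseteq A'$. By (D1) and (D2), any vertex of $Z'\cap D$ is joined to $W\subseteq S$ by a path of $\mathcal H(S\cup Z')$ lying in $D$. It would then lie in $M$, so acceptance forces $Z'\cap D=\emptyset$.

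For part 2, note that $(W\mid Z)\to(W\cup Z\mid\emptyset)$. By transitivity, the algorithm accepts $a=(W\mid Z\cup U)$ and $a'=(W\cup Z\mid\emptyset)$. Here $Z'=\emptyset$, so $K=C$. By Claim 1, in the last round a path of $\mathcal H(T\cup A)$ that starts in $T$ and avoids $A'$ stays in $K$ and never reaches $A$. Since $A'\subseteq A$, this says $T\perp A\mid A'$, which implies $S\perp U\mid W\cup Z$. ∎
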